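\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{hyperref}
\newcommand{\R}{\mathscr{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{How Much Better Is Supervised Learning With Adversarial Features Than Sole Supervision?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adding an adversarial loss to a supervised loss often speeds up training. Rout (2019) claimed that, near an optimum, the combination is never worse than sole supervision in empirical risk or in iteration count. That claim fails as stated, and we replace it by a strict separation in which the discriminator is itself trained by gradient steps. First, we consider singular optima, such as those of a residual network that is wider than its teacher. There the risk of sole supervision after $N$ steps is $\Theta(N^{-2})$ from almost every nearby start, with or without momentum. Second, we prove our main result: a Wasserstein discriminator trained with constant step sizes makes the risk decay exponentially from every nearby start. The number of iterations needed for risk $\epsilon$ falls from $\Theta(\epsilon^{-1/2})$ to $O(\log(1/\epsilon))$. This holds for any smooth architecture under a second order condition, which we show cannot be dropped. Finally, at regular optima, a suitable discriminator with weight decay saves a factor of the square root of the condition number over gradient descent.
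\end{abstract}

\section{Introduction}
Generative adversarial networks \cite{gan,wgan} were designed to learn from unpaired samples, but they are also widely used when paired samples are available. In super resolution, image translation and segmentation, a network is commonly trained on a supervised loss together with the score of a discriminator \cite{ledig,isola,xue}. If the data can be fitted exactly, the discriminator does not change the target. Any benefit to the empirical risk must then come from the dynamics of training.

Rout \cite{rout19} asked whether this benefit can be proved. The main theorems of that paper assert that, in a near optimal region, the augmented method has no larger risk and needs no more iterations: $\R_{aug}\le\R_{sup}$ and $N^*_{aug}\le N^*_{sup}$. The proofs treat one-sided bounds as equalities, and we give a counterexample below. Later work \cite{rout20,paul} compares upper bounds for the two methods, assuming that the adversarial gradient stays away from zero and is aligned with the supervised gradient. Cao et al.\ \cite{cao} describe, in the tangent kernel regime, which states of the discriminator decrease the residual. None of these results shows that a trained discriminator beats a lower bound for sole supervision. The local convergence theorems of \cite{nk,mescheder,becker} do treat trained discriminators. They rely on a linearization that contracts transversally to the equilibria, and this fails at the optima where supervision is slowest.

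Such optima arise from over-parameterization, which can reduce gradient descent from an exponential to a polynomial rate \cite{xu,xiong}. Known remedies change the optimizer. They include preconditioning for matrix factorization \cite{zhang} and Adam for degenerate polynomials \cite{bai}. For general functions with fourth order growth, Davis, Drusvyatskiy and Jiang \cite{ddj} obtain $O(\log^2(1/\epsilon))$ iterations by inserting adaptive steps with very large step sizes. This leaves the following questions.
\begin{itemize}
\item Exactly how slow is sole supervision near such an optimum?
\item Can an ordinary discriminator remove the slowdown, with no assumption on the gradients it produces during training?
\item Which property of the optimum decides the matter?
\end{itemize}

\subsection{Summary of Contributions}
We use the objectives of \cite{rout19}. In particular, the discriminator sees outputs and labels, but not inputs.
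\begin{itemize}
\item At singular optima that satisfy a second order condition, gradient descent and the heavy ball method have risk $\Theta(N^{-2})$ for all stable constant parameters (Theorem 3.1).
\item At the same optima the augmented method converges exponentially. Hence $N^*_{aug}=O(\log(1/\epsilon))$, while $N^*_{sup}=\Theta(\epsilon^{-1/2})$ (Theorems 4.1(a) and 4.2(a)).
\item At regular optima the inequalities of \cite{rout19} can fail (Example 3.1). A suitable discriminator with weight decay gains a factor $\sqrt\kappa$, where $\kappa$ is the condition number (Theorems 4.1(b) and 4.2(b)).
\item Without the second order condition, exponential convergence occurs only from a null set of starts (Theorem 4.3). The condition holds for over-parameterized one-block residual networks (Theorem 4.4).
\end{itemize}
As in \cite{rout19}, the results are local. They need more smoothness than is assumed there, the comparisons hold for large $N$, and the exponential rate depends on the initial point. Compared with \cite{ddj}, we save a logarithmic factor and use constant steps, but we assume more than fourth order growth.

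\section{Preliminaries}
Let $\mathcal P$ be the empirical distribution of samples $(x_i,y_i)$, $i=1,\dots,n$. Let $f_\theta$ be the generator, $g_\psi$ the discriminator and $l$ the loss. We write $|\cdot|$ for Euclidean and spectral norms. The residual and the empirical risk are
\[
F(\theta)=(f_\theta(x_i)-y_i)_{i=1}^n,\qquad \R(\theta)=\mathbb E_{\mathcal P}[l(f_\theta(x);y)]=:\ell(F(\theta)).
\]
Sole supervision, with momentum $\beta\in[0,1)$ and step size $\eta>0$, is
\begin{equation}\label{sup}
m_{t+1}=\beta m_t-\eta\nabla\R(\theta_t),\qquad \theta_{t+1}=\theta_t+m_{t+1},\qquad m_0=0.
\end{equation}
The augmented method plays the game $L(\theta,\psi)=\mathbb E_{\mathcal P}[l(f_\theta(x);y)-g_\psi(f_\theta(x))+g_\psi(y)]$ by alternating gradient steps:
\begin{equation}\label{aug}
\psi_{t+1}=(1-\rho)\psi_t+\gamma\nabla_\psi L(\theta_t,\psi_t),\qquad
\theta_{t+1}=\theta_t-\eta\nabla_\theta L(\theta_t,\psi_{t+1}).
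\end{equation}
Here $\eta,\gamma>0$, and the weight decay $\rho$ is zero unless stated otherwise. The two methods may use different step sizes.

\textbf{Assumption 2.1} The functions $f$, $g$ and $l$ are $C^\infty$. The loss $l(\cdot;y)$ has minimum value $0$ at $y$, with a positive definite Hessian there. We put $\Lambda=\nabla^2\ell(0)\succ0$.

\textbf{Assumption 2.2} The function $g_0$ is constant. The vector of slopes $\lambda(\psi)=-\frac1n(\nabla g_\psi(y_i))_{i=1}^n$ has a surjective derivative $G=D\lambda(0)$.

Thus the discriminator can adjust its slope at each label. When the labels are distinct, polynomials of degree at most $2n-1$ with coefficient vector $\psi$ qualify. After a shift of parameters, so does any smooth network whose last layer starts at zero and whose last hidden features can realize arbitrary slopes at the labels.

\textbf{Assumption 2.3} (i) The optimum $\theta^*$ lies on a smooth manifold $S$ of positive codimension, possibly a point, on which $F=0$ and $J_s:=DF(s)$ has constant rank. We write $T_s$ for the tangent space of $S$ at $s$. (ii) There is a certificate at $\theta^*$. A \emph{certificate} at $s\in S$ is a vector $v\in\ker J_s^\top$ such that
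\[
\ip{v}{D^2F(s)[\xi,\xi]}>0\qquad\text{for all }\xi\in\ker J_s\setminus T_s .
\]

Let $Z_s=\ker J_s\cap T_s^\perp$, and drop the subscript when $s=\theta^*$. We call $\theta^*$ \emph{regular} if $Z=\{0\}$, in which case (ii) is vacuous, and \emph{singular} otherwise. The matrices
\[
H=\nabla^2\R(\theta^*)=J^\top\Lambda J,\qquad B=G^\top J
\]
both have kernel $\ker J$. Let $\kappa$ and $\kappa_B$ be the ratios of the largest to the smallest nonzero eigenvalue of $H$ and of $B^\top B$. By constant rank, a vector in $\ker J_s$ extends to a smooth field with $J_s\xi(s)=0$. Differentiating this identity along $S$ gives
\begin{equation}\label{flat}
\ip{v}{D^2F(s)[\sigma,\xi]}=0\qquad(v\in\ker J_s^\top,\ \sigma\in T_s,\ \xi\in\ker J_s).
\end{equation}

\textbf{Adapted Coordinates:} Suppose a smooth map $\Phi$ fixes each point of a manifold parameterized as $z\mapsto X_z$. Suppose the whole space is the direct sum of the tangent space at $X_z$ and two $D\Phi(X_z)$-invariant subspaces with smooth frames $I_z$ and $I'_z$. In the chart $(z,b,u)\mapsto X_z+I_zb+I'_zu$, Taylor's theorem gives
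\begin{equation}\label{adapt}
\Phi(z,b,u)=(z,A(z)b,M(z)u)+O(|w|^2),\qquad w=(b,u).
\end{equation}
The remainder is a quadratic form in $w$ with smooth coefficients.

The \emph{$\delta$-ball} is the set on which each block of coordinates has norm at most $\delta$, and $\delta$ is always taken sufficiently small. A superscript $+$ denotes the next iterate. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ do not depend on $\delta$, on time or on the initial point. They, and the meaning of ``near'', may depend on the problem and the hyperparameters.

\section{Motivation}
\subsection{Slow Convergence of Sole Supervision in Near Optimal Region}
We first measure how fast the risk and its gradient vanish.

\textbf{Lemma 3.1} \textit{Suppose Assumptions 2.1 and 2.3 hold. Near $\theta^*$ we have $\R\ge c\dist(\theta,S)^4$ and $|\nabla\R|\ge c\R^{3/4}$. If $\theta^*$ is regular, then also $\R\ge c\dist(\theta,S)^2$.}

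\textit{Proof.} Let $s$ be the point of $S$ nearest to $\theta$. Write $\xi=\theta-s=a+b$ with $a\perp\ker J_s$ and $b\in Z_s$. Then
\[
F=F(\theta)=J_sa+\tfrac12D^2F(s)[\xi,\xi]+O(|\xi|^3).
\]
Constant rank gives $|a|\le C(|F|+|\xi|^2)$. Pair the expansion with the projection of the certificate onto $\ker J_s^\top$. By continuity in $s$, this gives $|b|^2\le C(|F|+|a||\xi|+|\xi|^3)$. Together these yield $|a|+|\xi|^2\le C|F|$. Both growth bounds follow, because $\R$ is comparable to $|F|^2$ and $\xi=a$ in the regular case.

For $h=(\xi+a)/2$ we have
\[
DF(\theta)h=J_sa+\tfrac12D^2F(s)[\xi,\xi]+O(|a||\xi|+|\xi|^3)=F+O(|\xi||F|).
\]
Hence $\ip{\nabla\R}{h}\ge c|F|^2$. Since $|h|\le C|F|^{1/2}$, we get $|\nabla\R|\ge c|F|^{3/2}$. \hfill$\square$

The next lemma is a form of the cone argument of invariant manifold theory \cite{hps}.

\textbf{Lemma 3.2} \textit{In \eqref{adapt}, let $\dim b\ge1$ and $0<r<1$. Suppose all eigenvalues of $M(0)$ have modulus below $r$, and all those of $A(0)$ have modulus above $r$. In suitable norms, an orbit that stays in the $\delta$-ball satisfies $|u_t|<|b_t|$ and $|b_{t+1}|\ge r|b_t|$ for all large $t$, unless it starts in an exceptional set. This set is closed and contains at most one $b_0$ for each $(z_0,u_0)$.}

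\textit{Proof.} Choose norms and $\vartheta>0$ with $|M(z)u|\le(r-\vartheta)|u|$ and $|A(z)b|\ge(r+\vartheta)|b|$ for small $z$. If $|u|<|b|$, then $|u^+|<r|b|\le|b^+|$. So we may take the exceptional set to consist of the starts whose orbits stay in the ball with $|b_t|\le|u_t|$ for all $t$. This set is closed. Along such orbits $|u^+|\le r|u|$, so $|b_t|,|u_t|\le\delta r^t$.

Let $\Delta$ denote the difference of two exceptional orbits. Put $p_t=|\Delta b_t|$ and $q_t=|\Delta u_t|+r^t|\Delta z_t|$. The remainder in \eqref{adapt} has derivative $O(\delta r^t)$ on the segment joining the two points at time $t$. Therefore
\[
p^+\ge(r+\vartheta)p-C\delta(p+q),\qquad q^+\le rq+C\delta(p+q).
\]
If $p_0>0=q_0$, induction gives $p_t>q_t$ and $p_t\ge(r+\vartheta/2)^tp_0$. This contradicts $p_t\le2\delta r^t$. \hfill$\square$

\textbf{Theorem 3.1} \textit{Suppose Assumptions 2.1 and 2.3 hold, and run \eqref{sup} with stable parameters, meaning $\eta|H|<2(1+\beta)$.}

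\textit{(a) If $\theta^*$ is singular, then for almost every $\theta_0$ near $\theta^*$ and all large $t$,}
\[
c\,t^{-2}\le\R(\theta_t)\le C\,t^{-2}.
\]

\textit{(b) Let $\theta^*$ be regular, $\beta=0$ and $0<r<\frac{\kappa-1}{\kappa+1}$. Then $\R(\theta_t)\ge r^{2t}$ for almost every $\theta_0$ near $\theta^*$ and all large $t$.}

\textit{Proof.} \emph{Step 1: the orbit stays near $\theta^*$.} We use the \L ojasiewicz length argument \cite{absil}. Let $|\theta-\theta^*|,|m|\le\delta$, put $p=\nabla\R(\theta)$, and let $\xi$ be the pair of projections of $p$ and $m$ onto $\ran H$. Since $p^+=p+Hm^++O(\delta|m^+|)$, we have $\xi^+=W\xi+O(\delta(|p|+|m|))$ for a fixed matrix $W$. Each eigenvalue $h>0$ of $H$ contributes a block of $W$ with characteristic polynomial
\begin{equation}\label{hb}
\zeta^2-(1+\beta-\eta h)\zeta+\beta .
\end{equation}
Its roots lie in the open unit disc. So there is a positive definite quadratic form $\mathcal Q$ with $\mathcal Q(W\xi)\le\mathcal Q(\xi)-|\xi|^2$. Expanding $\R$ and using $\eta p=\beta m-m^+$ gives
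\[
\eta\R^++\tfrac12|m^+|^2\le\eta\R+\tfrac12|m|^2-\tfrac{1-\beta}2(|m|^2+|m^+|^2)+C|\xi|^2+C\delta|m^+|^2 .
\]
Put $\mathcal E=\eta\R+\frac12|m|^2+C_1\mathcal Q(\xi)$ with $C_1$ large. Then $\mathcal E^+\le\mathcal E-c(|p|+|m|)^2$, and Lemma 3.1 gives $\mathcal E\le C(|p|+|m|)^{4/3}$. It follows that
\[
\mathcal E^{1/4}-(\mathcal E^+)^{1/4}\ge c|\theta^+-\theta|,\qquad \mathcal E^+\le\mathcal E-c\,\mathcal E^{3/2}.
\]
The first inequality bounds the length of the path by $C\mathcal E_0^{1/4}$. So the orbit stays in the $\delta$-ball if $\theta_0$ is near enough to $\theta^*$. The second gives $\mathcal E_t\le Ct^{-2}$, which is the upper bound in (a).

\emph{Step 2: the lower bound in (a).} The update map $\Phi$ on pairs $(\theta,m)$ fixes $S\times\{0\}$. For $h=0$ the roots of \eqref{hb} are $1$ and $\beta$. Hence at $(s,0)$ the eigenvalue $1$ of $D\Phi$ is semisimple with eigenspace $\ker J_s\times\{0\}$, and all other eigenvalues lie in the open unit disc. Take adapted coordinates with $b$ along $Z_s\times\{0\}$ and $u$ along $\ran(D\Phi-I)$, so that $A(z)=I$. The latter space contains $(a,a)$ for every $a\in\ran J_s^\top$.

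When $u=0$ we have $F=O(|b|^2)$ and $\nabla\R=J_s^\top\nabla\ell(F)+O(|b|^3)$. The displacement $-\eta(\nabla\R,\nabla\R)$ then lies in the $u$-space up to $O(|b|^3)$. For general $u$ we conclude that, for some $r<1$,
\[
b^+=b+O(|b|^3+|u||w|),\qquad |u^+|\le r|u|+C|b|^2 .
\]
The initial states $(\theta_0,0)$ form a submanifold that is a union of fibres $\{(z,u)=\text{const}\}$. By Lemma 3.2 and Fubini's theorem, for almost every $\theta_0$ we eventually have $|u_t|<|b_t|$. From then on $|b^+|\ge(1-C\delta)|b|$, so
\[
\frac{|u^+|}{|b^+|^2}\le(1-C\delta)^{-2}\Big(r\frac{|u|}{|b|^2}+C\Big).
\]
Thus eventually $|u_t|\le C|b_t|^2$. This gives $|b^+|\ge|b|-C|b|^3$ and hence $|b^+|^{-2}\le|b|^{-2}+C$. Consequently $\dist(\theta_t,S)^2\ge c|b_t|^2\ge c/t$ for large $t$, and Lemma 3.1 applies.

\emph{Step 3: part (b).} The map $\theta\mapsto\theta-\eta\nabla\R$ fixes $S$, and its derivative at $s$ preserves $T_s^\perp$. On $T^\perp$ the spectral radius of $I-\eta H$ is less than $1$ and at least $\frac{\kappa-1}{\kappa+1}$. Choose $r'>r$ below this radius and different from the moduli of the eigenvalues. Split the spectrum at $r'$. For almost every $\theta_0$, Lemma 3.2 bounds $\dist(\theta_t,S)$ below by a positive multiple of $(r')^t$ for large $t$. Now use Lemma 3.1. \hfill$\square$

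Theorem 3.1 is a lower bound for each individual problem. At a singular optimum, no stable choice of step size or momentum changes the exponent.

\subsection{Restoring Curvature with Adversarial Features}
An additional gradient is not helpful by itself.

\textbf{Example 3.1} Add a supervised loss to the Dirac-GAN of \cite{mescheder}. There is one sample with label $0$, and $f_\theta=\theta$, $g_\psi(y)=-\psi y$. The loss is smooth, convex and Lipschitz, and equals $\theta^2/2$ near $0$. Take $\eta=1$ as in \cite{rout19}, with $\beta=0$, $\gamma=1/2$, $\psi_0=0$ and a small $\theta_0\ne0$. Sole supervision reaches $\theta^*=0$ in one step. The augmented method gives $\theta_t=-\psi_t=-2^{-t}\theta_0$ for $t\ge1$. The Jacobian is bounded, and both players stay arbitrarily close to their optima $\theta^*=0$ and $g^*=0$. So the hypotheses of \cite[Theorems 4.1 and 4.2]{rout19} hold, and both conclusions fail.

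The following informal picture shows why singular optima are different. Replace the generator by $f_\theta=\theta^2/2$. To leading order the flow is $\dot\theta=-\psi\theta$, $\dot\psi=\theta^2/2$, which conserves $\theta^2/4+\psi^2/2$. As $\theta$ tends to zero, $\psi$ must tend to a positive limit, and this limit supplies the missing curvature. The planar system is familiar from high-gain adaptive control (see \cite{ilchmann}) and from bifurcation without parameters \cite{liebscher}. The next lemma finds the same structure in general. It treats \eqref{aug} as an Arrow--Hurwicz iteration \cite{ahu} and uses an indefinite inner product that is standard for saddle point matrices \cite{benzi}.

\textbf{Lemma 3.3} \textit{Suppose Assumptions 2.1, 2.2 and 2.3(i) hold, and}
\begin{equation}\label{step}
\eta\,(2|H|+\gamma|B|^2)<4 .
\end{equation}
\textit{Translate $\theta^*$ to $0$ and rescale $\theta,\psi$ by $\sqrt\eta,\sqrt\gamma$, so that $\eta=\gamma=1$. Let $K=\ker B^\top$. For $\mu\in K$ and $b\in Z$, define a symmetric operator $\Omega(\mu)$ on $Z$ and a vector $Q(b)\in K$ by}
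\begin{equation}\label{dual}
\ip{b'}{\Omega(\mu)b}=\ip{G\mu}{D^2F(0)[b,b']},\qquad \ip{\mu}{Q(b)}=\tfrac12\ip{b}{\Omega(\mu)b}.
\end{equation}
\textit{There are adapted coordinates $z=(\sigma,\mu)\in T\times K$, $b\in Z$ and $u$, in which $\{w=0\}$ is the set of fixed points of \eqref{aug} with $\theta\in S$, and the following holds. For a suitable norm on $u$ and some $r\in(0,1)$, with $e=|b|^2+|u|$, we have on the $\delta$-ball}
\begin{equation}\label{nf}
\begin{aligned}
\sigma^+&=\sigma+O(\delta e),& b^+&=A(z)b+O(\delta|b|^2+|u||w|),\\
\mu^+&=\mu+Q(b)+O(\delta e),\qquad& |u^+|&\le r|u|+C|b|^2 .
\end{aligned}
\end{equation}
\textit{Moreover $A(z)$ is symmetric, $A(0)=I$, and}
\begin{equation}\label{dA}
A(z)-A(\bar z)=-\Omega(\mu-\bar\mu)+O(\delta|z-\bar z|).
\end{equation}

\textit{Proof.} \emph{Step 1: fixed points.} Let $\Phi$ be the update map. For $s\in S$ we have $L(s,\cdot)\equiv0$ and $\nabla_\theta L(s,\psi)=J_s^\top\lambda(\psi)$. So the fixed points with $\theta\in S$ form the set
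\[
E=\{(s,\psi):s\in S,\ \lambda(\psi)\perp\ran J_s\}.
\]
Express this condition in a smooth basis of $\ran J_s$. Since $\lambda(0)=0$ and $G$ is onto, the implicit function theorem shows that $E$ is a manifold near $0$, with tangent space $T\times K$ at $0$. Parameterize it as $X_z=z+O(|z|^2)$.

\emph{Step 2: linearization.} At $X=(s,\psi)\in E$, put $H_X=\nabla^2_\theta L(X)$ and $B_X=D\lambda(\psi)^\top J_s$. As $\nabla^2_\psi L(X)=0$,
\[
D\Phi(X)=\begin{pmatrix}I-H_X-B_X^\top B_X&-B_X^\top\\ B_X&I\end{pmatrix}.
\]
This matrix is self-adjoint for the form $[(\xi,\varphi),(\xi',\varphi')]=\ip{\xi}{\xi'}-\ip{\varphi}{\varphi'}$. At $X=0$ we have $H_X=H$ and $B_X=B$. There $D\Phi$ is the identity on $\mathcal C=\ker J\times K$ and preserves $Y=\mathcal C^\perp$.

Let $(\xi,\varphi)$ be a complex eigenvector in $Y$ with eigenvalue $\zeta$. Then $B\xi=(\zeta-1)\varphi$ and $(\zeta-1)\xi=-H\xi-\zeta B^\top\varphi$. If $\xi=0$, these force $\zeta=1$ and $\varphi\in K\cap K^\perp$, which is impossible. So normalize $|\xi|=1$ and eliminate $\varphi$ to get
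\[
\zeta^2-(2-h-k)\zeta+1-h=0,\qquad h=\xi^*H\xi>0,\quad k=|B\xi|^2>0 .
\]
By \eqref{step}, $2h+k<4$. The polynomial is therefore positive at $\pm1$, and its constant term lies in $(-1,1)$. Hence $|\zeta|<1$.

\emph{Step 3: coordinates.} The spaces $\mathcal C$ and $Y$ continue smoothly to spectral subspaces $\mathcal C_z$ and $Y_z$ of $D\Phi(X_z)$. The tangent space of $E$ lies in $\mathcal C_z$. The form $[\cdot,\cdot]$ is nondegenerate on this tangent space, because that is so at $z=0$. Let $\mathcal Z_z$ be its $[\cdot,\cdot]$-orthogonal complement in $\mathcal C_z$. By self-adjointness, $\mathcal Z_z$ is invariant. Since $\mathcal Z_0=Z\times\{0\}$, the form is positive definite on $\mathcal Z_z$.

Choose smooth frames $I_z:Z\to\mathcal Z_z$ and $I'_z:Y\to Y_z$, equal to the inclusions at $z=0$, with $[I_zb,I_zb]=|b|^2$. Then \eqref{adapt} holds with $A(z)$ symmetric, $A(0)=I$, and $M(0)$ of spectral radius below $1$. This gives the bound on $u^+$.

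\emph{Step 4: quadratic terms.} Write $\Phi(X)=\mathcal AX+\Phi_2(X)+O(|X|^3)$, and write the chart as $X+\chi(X)+O(|X|^3)$, with $\Phi_2$ and $\chi$ quadratic. In the chart, the quadratic term of $\Phi$ is $\Phi_2(X)+\mathcal A\chi(X)-\chi(\mathcal AX)$. The orthogonal projection $\Pi$ onto $\mathcal C$ satisfies $\Pi\mathcal A=\Pi$, and $\mathcal AX=X$ on $\mathcal C$. So the chart does not change $\Pi\Phi_2$ on $\mathcal C$, and we may compute it in the original variables.

For $X=(\xi,\mu)\in\mathcal C$ with $\xi=\sigma+b$, we have $F(\xi)=\frac12D^2F(0)[\xi,\xi]+O(|X|^3)$. Therefore
\[
\psi^+=\mu+\tfrac12G^\top D^2F(0)[\xi,\xi]+O(|X|^3),\qquad
\theta^+=\xi-DF(\xi)^\top\big(G\mu+O(|X|^2)\big).
\]
Project onto $\mathcal C$, and use $GK\subset\ker J^\top$ together with \eqref{flat}. The quadratic terms of $\sigma^+$, $\mu^+$ and $b^+$ at $u=0$ are then $0$, $Q(b)$ and $-\Omega(\mu)b$. In particular $DA(0)[\sigma,\mu]=-\Omega(\mu)$, which gives \eqref{dA}. Finally, the remainder in \eqref{adapt} is a quadratic form in $w$ whose coefficients are within $O(\delta)$ of their values at the origin. This gives \eqref{nf}. \hfill$\square$

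By \eqref{dual}, the same tensor governs how the error $b$ trains the discriminator and how the discriminator contracts $b$. The main theorem rests on the resulting cancellation.

\section{Supervised learning with adversarial features is exponentially better at singular optima}
\subsection{Comparison of Empirical Risks}
\textbf{Definition 4.1} We write $\R_{sup}(N)$ and $\R_{aug}(N)$ for $\R(\theta_N)$ under \eqref{sup} and \eqref{aug}. In comparisons, both methods start from the same $\theta_0$, and $\psi_0=0$.

\textbf{Theorem 4.1} \textit{Suppose Assumptions 2.1--2.3 hold.}

\textit{(a) Let $\theta^*$ be singular and let \eqref{step} hold. From every $(\theta_0,\psi_0)$ near $(\theta^*,0)$, the iterates \eqref{aug} converge exponentially fast to a point with $\theta\in S$. Thus there are $C_0$ and $q_0<1$, depending on the initial point, with}
\[
\R_{aug}(N)\le C_0\,q_0^N .
\]
\textit{For any stable parameters in \eqref{sup} and almost every $\theta_0$ near $\theta^*$, the ratio $\R_{aug}(N)/\R_{sup}(N)$ tends to zero exponentially fast.}

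\textit{(b) Let $\theta^*$ be regular and $\frac{\sqrt{\kappa_B}-1}{\sqrt{\kappa_B}+1}<r<1$. There are $\eta,\gamma>0$ and $\rho\in(0,1]$ such that $\R_{aug}(N)\le Cr^{2N}$ from every start near $(\theta^*,0)$.}

\textit{Proof of (a).} We work in the coordinates of Lemma 3.3.

\emph{Step 1: the discriminator records the total error.} Let $v$ be the certificate, and choose $\mu^\circ$ with $G\mu^\circ=v$. Then $\mu^\circ\in K$ and $\ip{\mu^\circ}{Q(b)}\ge c|b|^2$. Suppose the orbit is in the $\delta$-ball at the times $t\le k<t'$. Summing \eqref{nf} over these times gives
\[
c\sum|b_k|^2\le\ip{\mu^\circ}{\mu_{t'}-\mu_t}+C\delta\sum e_k,\qquad
\sum|u_k|\le C|u_t|+C\sum|b_k|^2 .
\]
For small $\delta$ these combine to
\begin{equation}\label{sum}
\sum_{t\le k<t'}e_k\le C(|\mu_{t'}-\mu_t|+|u_t|).
\end{equation}

\emph{Step 2: an energy identity.} Fix $\bar z=(\bar\sigma,\bar\mu)$ in the $\delta$-ball. Put
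\[
\bar A=A(\bar z),\qquad \nu=\mu-\bar\mu,\qquad V=\tfrac14|b|^2+\tfrac12|\nu|^2,\qquad \alpha=|w|+|z-\bar z| .
\]
By \eqref{nf} and \eqref{dA}, $b^+=\bar Ab-\Omega(\nu)b+O(\delta\alpha|b|+\alpha|u|)$ on the ball. We have $\bar A=I+O(\delta)$, $\alpha\le C\delta$ and $|w|^2\le Ce$. Also $|\mu^+-\mu|$ is at most $Ce$ and at most $C\delta\alpha$. Hence
\begin{align*}
\tfrac14|b^+|^2&=\tfrac14|\bar Ab|^2-\tfrac12\ip{b}{\Omega(\nu)b}+O(\delta\alpha e),\\
\tfrac12|\nu^+|^2&=\tfrac12|\nu|^2+\ip{\nu}{Q(b)}+O(\delta\alpha e).
\end{align*}
The middle terms cancel by \eqref{dual}, and so
\begin{equation}\label{energy}
V^+-V=\tfrac14\big(|\bar Ab|^2-|b|^2\big)+O(\delta\alpha e).
\end{equation}

\emph{Step 3: convergence.} Take $\bar z=0$, so that $\bar A=I$. Start in the $\delta/4$-ball, and suppose the orbit is in the $\delta$-ball before time $t$. Then $|\mu_t|\le C\delta$, and \eqref{sum} gives $\sum_{k<t}e_k\le C\delta$. From \eqref{energy} and \eqref{nf},
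\[
V_t\le\tfrac3{64}\delta^2+C\delta^3,\qquad |\sigma_t|\le\tfrac14\delta+C\delta^2,\qquad |u_t|\le\tfrac14\delta+C\delta^2 .
\]
So the orbit is in the $\delta$-ball at time $t$, and by induction at all times. Thus $\sum_ke_k\le C\delta$. Since $|z^+-z|\le Ce$, we get $w_t\to0$ and $z_t\to z_\infty$ for some $z_\infty$.

\emph{Step 4: the contracting directions control the whole error.} Now take $\bar z=z_\infty$. The matrix $\bar A$ is symmetric and positive definite, but it may have eigenvalues equal to or larger than $1$. Let $P$ be the orthogonal projection onto its eigenspaces with eigenvalue below $1$. Put
\[
a_t=|Pb_t|+|u_t|,\qquad \alpha_t=\sup_{k\ge t}\big(|w_k|+|z_k-z_\infty|\big).
\]
Then $\alpha_t$ decreases to $0$. Letting $t'\to\infty$ in \eqref{sum} gives
\begin{equation}\label{tail}
|z_t-z_\infty|+\sum_{k\ge t}e_k\le C(|\mu_t-\mu_\infty|+|u_t|)\le C\alpha_t .
\end{equation}
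In particular, $\alpha_t^2\le C\sup_{k\ge t}(V_k+|u_k|^2)$. We have $|\bar Ab|^2-|b|^2\ge-|Pb|^2$ and $V_k\to0$. For $k\ge t$, sum \eqref{energy} from $k$ to infinity and use \eqref{tail}:
\[
V_k\le\tfrac14\sum_{j\ge t}|Pb_j|^2+C\delta\alpha_t^2 .
\]
The constants do not depend on $\delta$, so the last term can be absorbed. We obtain
\begin{equation}\label{dom}
\alpha_t^2\le C\sum_{k\ge t}a_k^2 .
\end{equation}

\emph{Step 5: the rate.} Let $q=\max(r,|\bar AP|)<1$. This number depends on the orbit. Since $P$ commutes with $\bar A$, \eqref{nf} and \eqref{dA} give
\begin{equation}\label{contr}
a_{k+1}\le qa_k+C\alpha_k|w_k| .
\end{equation}
By convexity, $a_{k+1}^2\le qa_k^2+C(1-q)^{-1}\alpha_k^2e_k$. The series $\sum a_k^2$ converges, because $a_k^2\le Ce_k$. Sum over $k\ge t$ and apply \eqref{tail} and \eqref{dom}:
\[
\alpha_t^2\le\frac{C}{1-q}\,a_t^2+\frac{C}{(1-q)^2}\,\alpha_t^3 .
\]
As $\alpha_t\to0$, it follows that $\alpha_t\le C(1-q)^{-1/2}a_t$ for all large $t$. Then \eqref{contr} becomes $a_{t+1}\le(q+o(1))a_t$. So $a_t$, and with it $\alpha_t$, decays exponentially. Finally $\R(\theta_t)\le C\dist(\theta_t,S)^2\le C\alpha_t^2$. The claim about the ratio follows from Theorem 3.1(a). \hfill$\square$

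\textit{Proof of (b).} We reduce to Polyak's heavy ball tuning \cite{polyak}. Write $\beta=1-\rho$, $\tau=\eta\gamma$ and $\varphi=\eta\psi$. The update fixes $S\times\{0\}$. Its linearization at $(\theta^*,0)$ preserves the space of pairs $(\xi,\varphi)$ with $\xi\in T^\perp$, and acts there by
\[
\varphi^+=\beta\varphi+\tau B\xi,\qquad \xi^+=\xi-\eta H\xi-B^\top\varphi^+ .
\]
Set $\eta=0$ in these formulas. Each eigenvalue is then either $\beta$ or a root of $\zeta^2-(1+\beta-\tau k)\zeta+\beta$, where $k\in[k_-,k_+]$ is a nonzero eigenvalue of $B^\top B$ and $k_\pm$ are the extreme ones. Choose
\[
\sqrt\beta=\frac{\sqrt{\kappa_B}-1}{\sqrt{\kappa_B}+1},\qquad \tau=\frac4{(\sqrt{k_+}+\sqrt{k_-})^2}.
\]
Then $|1+\beta-\tau k|\le2\sqrt\beta$, so the spectral radius is $\sqrt\beta<r$. It remains below $r$ for a small $\eta>0$. Fix such an $\eta$ and put $\gamma=\tau/\eta$.

Use coordinates $(s,w)$, where $s\in S$ and $w$ consists of the normal displacement and $\psi$. Since $w^+$ vanishes when $w=0$, a suitable norm gives $|w^+|\le r|w|$ and $|s^+-s|\le C|w|$ near $(\theta^*,0)$. So orbits that start near this point stay near it, and $\R(\theta_t)\le C|w_t|^2\le Cr^{2t}$. \hfill$\square$

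In part (a) the algorithm is never given the certificate. The effect also differs from momentum, which Theorem 3.1(a) rules out as a remedy. Although $q_0$ depends on the start, Step 3 gives the uniform bound $\sum_t\dist(\theta_t,S)^2\le C(|\theta_0-\theta^*|+|\psi_0|)$. Under sole supervision this sum is infinite for almost every nearby start.

\subsection{Comparison of Convergence Rates}
\textbf{Definition 4.2} For either method, $N^*(\epsilon)$ is the least $N$ such that $\R(\theta_t)\le\epsilon$ for all $t\ge N$.

\textbf{Theorem 4.2} \textit{Suppose Assumptions 2.1--2.3 hold, and fix any stable parameters in \eqref{sup}.}

\textit{(a) Let $\theta^*$ be singular and let \eqref{step} hold. For almost every $\theta_0$ near $\theta^*$, with constants that may depend on $\theta_0$,}
\[
N^*_{aug}(\epsilon)=O(\log(1/\epsilon)),\qquad N^*_{sup}(\epsilon)=\Theta(\epsilon^{-1/2})\qquad(\epsilon\to0).
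\]

\textit{(b) Let $\theta^*$ be regular, $\kappa_B<\kappa^2$, and $\beta=0$ in \eqref{sup}. For every $\varsigma>0$ there are parameters in \eqref{aug} such that, for almost every $\theta_0$ near $\theta^*$,}
\[
\limsup_{\epsilon\to0}\frac{N^*_{aug}(\epsilon)}{N^*_{sup}(\epsilon)}\le\frac{\sqrt{\kappa_B}}{\kappa}+\varsigma .
\]
\textit{There is a discriminator, depending only on the labels and the loss, for which $\kappa_B=\kappa$.}

\textit{Proof.} Part (a) follows by inverting the bounds in Theorems 3.1(a) and 4.1(a). For (b), apply Theorem 3.1(b) with a rate $r_1$ and Theorem 4.1(b) with a rate $r_2$. The upper limit is at most $\log r_1/\log r_2$. As the two rates approach their thresholds, this tends to
\[
\frac{\artanh(1/\kappa)}{\artanh(1/\sqrt{\kappa_B})}\le\frac{\sqrt{\kappa_B}}{\kappa},
\]
where we used that $\artanh(x)/x$ increases. The left side is read as $0$ if $\kappa_B=1$. Finally, Assumption 2.2 forces the labels to be distinct. So we may take $g_\psi=\sum_j\psi_j\phi_j$, with polynomials $\phi_j$ whose slopes at the labels give $G=\Lambda^{1/2}$. Then $B^\top B=H$. \hfill$\square$

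\subsection{Scope of the Certificate Condition}
We show that the certificate cannot be dropped, and then that over-parameterization provides one.

\textbf{Theorem 4.3} \textit{Suppose Assumptions 2.1, 2.2, 2.3(i) and \eqref{step} hold, and $1/\eta$ is not an eigenvalue of $H$. Suppose no point of $S$ near $\theta^*$ has a certificate. Then only a null set of starts $(\theta_0,\psi_0)$ give orbits of \eqref{aug} that stay near $(\theta^*,0)$ and converge exponentially fast to a point with $\theta\in S$.}

\textit{Proof.} We use the notation of Lemma 3.3 and its proof. We first show that every $A(z)$ has an eigenvalue at least $1$. At $X=X_z=(s,\psi)$, consider the quadratic form
\[
\big[(I-D\Phi(X))(\xi,\varphi),(\xi,\varphi)\big]=\ip{\xi}{(H_X+B_X^\top B_X)\xi}+2\ip{\varphi}{B_X\xi}.
\]
Since $D\lambda(\psi)$ is onto, $\ker B_X=\ker J_s$. Write $\xi=\xi_0+\xi_1$ with $\xi_0\in\ker J_s$ and $\xi_1\perp\ker J_s$. A shift of $\varphi$ by a linear function of $\xi$ turns the form into
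\[
\ip{\lambda(\psi)}{D^2F(s)[\xi_0,\xi_0]}+2\ip{\varphi}{B_X\xi_1}.
\]
Its positive index is therefore $\operatorname{rank}J+j(z)$, where $j(z)$ is the positive index of the first term.

At $z=0$ we have $j(0)=0$, and $\mathcal C$ lies in the kernel of the form. So the positive index on $Y$ is $\operatorname{rank}J$, and by continuity it is at least this on $Y_z$. The spaces $Y_z$ and $\mathcal Z_z$ are orthogonal for the form, since they belong to disjoint parts of the spectrum of a self-adjoint operator. If $I-A(z)$ were positive definite, we would therefore have $j(z)\ge\dim Z$. By \eqref{flat}, $\lambda(\psi)$ would be a certificate at $s$. This is excluded.

Now fix a rational $r_0\in(0,1)$ and a point $X\in E$. Choose $r\in(r_0,1)$ that is not the modulus of an eigenvalue of $D\Phi(X)$, and split the transverse spectrum at $r$. The part above $r$ is nonempty by the above. Lemma 3.2 gives an open neighbourhood of $X$ in which only a null set of points have orbits that stay there and approach $E$ at rate $O(r_0^t)$. Countably many such neighbourhoods cover $E$. An orbit as in the statement has its limit in $E$, so it enters one of these null sets for some $r_0$. In the rescaled variables $\det D\Phi(0)=\det(I-H)\ne0$, so $\Phi$ is a local diffeomorphism. The countably many preimages of these null sets are therefore null. \hfill$\square$

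Consider now the residual architecture of \cite{rout19} with one block,
\[
f_\theta(x)=\omega^\top(x+V\tanh(Ux))=\omega^\top x+\sum_ja_j\tanh(u_j^\top x),\qquad a=V^\top\omega,\quad x\in\mathbb R^d .
\]
Let the labels come from a teacher of this form with $k\ge1$ units. Assume $\omega^*\ne0$, $a_i^*\ne0$, $u_i^*\ne0$, and $u_i^*\ne\pm u_{i'}^*$ for $i\ne i'$. A student with more than $k$ units \emph{splits} the teacher, as in \cite{fa}, if $\omega=\omega^*$ and its units fall into $k$ groups of the following kind. In group $i$, every $u_j$ equals $u_i^*$, and the $a_j$ have the sign of $a_i^*$ and sum to $a_i^*$.

\textbf{Theorem 4.4} \textit{Let $n\ge d+k(d+1)(d+2)/2$ inputs be drawn independently from a density. Almost surely the labels are distinct, and every student that splits the teacher is a singular optimum satisfying Assumption 2.3.}

\textit{Proof.} Consider the following four families of functions, where $x^{(p)}$ denotes a coordinate:
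\[
x^{(p)},\qquad\tanh(u_i^{*\top}x),\qquad x^{(p)}\tanh'(u_i^{*\top}x),\qquad x^{(p)}x^{(q)}\tanh''(u_i^{*\top}x)\quad(p\le q).
\]
They are linearly independent, by the usual argument with poles (compare \cite{fukumizu}). Restrict a linear relation to a line $x=t\xi$ on which the numbers $|u_i^{*\top}\xi|$ are distinct and nonzero, and continue it to complex $t$. Only the unit with the largest of these numbers can contribute a pole at $t=\pi\sqrt{-1}/(2u_i^{*\top}\xi)$. Its three terms have poles of orders $3$, $2$ and $1$, so each term vanishes on the line. Repeat with the other units. Such $\xi$ are dense, so the relation is trivial.

These functions are analytic and there are at most $n$ of them. So their vectors of values on the sample are almost surely independent. The teacher is analytic and nonconstant, so the labels are almost surely distinct.

Work first in the parameters $(\omega,a,U)$. Let $S$ be the set of splittings with the given groups, which is open in an affine space. On $S$, the range of $DF$ is the span of the first three families, so the rank is constant. A direction $\xi=(\dot\omega,\dot a,\dot U)$ lies in $\ker J$ exactly when $\dot\omega=0$ and, within each group, $\sum\dot a_j=0$ and $\sum a_j\dot u_j=0$. It lies in $T$ exactly when also $\dot U=0$. Some group has at least two units, so the optimum is singular.

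Choose $v$ orthogonal to the first three families, with inner product $\operatorname{sign}(a_i^*)\mathbf 1_{p=q}$ against the fourth. Then $v\in\ker J^\top$ and
\[
\ip{v}{D^2F[\xi,\xi]}=\sum_j|a_j||\dot u_j|^2 ,
\]
which is positive on $\ker J\setminus T$. Finally, $(\omega,V,U)\mapsto(\omega,V^\top\omega,U)$ is a submersion where $\omega\ne0$. Composing with it replaces $S$, $T$ and $\ker J$ by their preimages and leaves $\ran J$ unchanged. Since $v\perp\ran J$, the displayed form is simply pulled back, and $v$ remains a certificate. \hfill$\square$

Thus one surplus hidden unit is enough to produce the exponential separation of Theorem 4.2(a).

\section{Conclusion}
We compared sole supervision with adversarial augmentation near an optimum that fits the data. At a singular optimum with a certificate, the discriminator builds up the curvature that the supervised risk lacks, and the iteration count falls from $\Theta(\epsilon^{-1/2})$ to $O(\log(1/\epsilon))$. Without a certificate nearby, exponential convergence almost never occurs. At a regular optimum the discriminator can do harm, but with weight decay it can attain the heavy ball rate. Estimating the exponential rate in terms of the initial point remains open, as do extensions to noisy labels, stochastic gradients and distant starts.

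\end{document}
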